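\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\balpha}{\boldsymbol{\alpha}}

\title{A Short Proof of the Closed-Loop Equilibrium Theorem\\ for Environmental Assets under Global Awareness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The purpose of this paper is to give an elementary proof of the main theorem of Augeraud, Ghilli, Gozzi and Leocata. That theorem computes a closed-loop Nash equilibrium, with its value functions, for a game in which $N$ local authorities with logarithmic utility deplete environmental assets that follow controlled geometric Brownian motions. Our proof applies the inequality $\ln x\le x-1$ once along each sample path. It uses no Hamilton--Jacobi--Bellman equation, verification theorem or transversality condition, and it allows all nonnegative, adapted, locally integrable controls.

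The same inequality shows that this equilibrium is the only open-loop equilibrium with finite payoffs, which corrects the open-loop formula given by those authors. It also recovers their social optimum and their Pigouvian tax.
\end{abstract}

\tableofcontents

\section{Introduction}

Forests and other environmental assets are usually managed locally, although their condition matters to people everywhere. It is therefore natural to ask how far concern for the global environment restrains an authority that acts only in its own interest.

Augeraud, Ghilli, Gozzi and Leocata \cite{AGGL} study this question in a stochastic game among $N$ heterogeneous locations. Their main result, \cite[Theorem 3.5]{AGGL}, gives the value functions and shows that the constant depletion rates
\[
\alpha^i_{CL}=\frac{\rho}{k_i},\qquad k_i=1+\theta_i+\frac{\eta_i}{N},
\]
form a closed-loop Nash equilibrium. Here $\rho$ is the discount rate, and $\theta_i,\eta_i$ are the weights of the local and the global environment in the logarithmic utility of player $i$.

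Our goal is to prove that theorem in full by a shorter and more elementary argument. The argument has two features: (1) it compares two controls along the same sample path, so that the noise and the opponents cancel, and (2) it treats all controls at once, however fast they grow. We first review the available methods and then describe it.

\medskip

The proof in \cite{AGGL}, the only one we know of, is by dynamic programming. It derives a stochastic differential equation for an aggregate of the opponents' assets and solves a second-order Hamilton--Jacobi--Bellman (HJB) equation in two variables. It then invokes a verification identity, for whose proof it refers to another paper, and checks transversality along the candidate path. Infinite-horizon verification is delicate when utility is unbounded below. Herdegen, Hobson and Jerome \cite{HHJ} explain the difficulties for the Merton problem and resolve them by perturbing the utility function.

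Another line of work concerns games in which open-loop equilibria are also feedback equilibria. See \cite{CW,Rei,Fer,DJLS}, and \cite{JR} for the stochastic case. Games that are linear in the state are the standard example, and the present game has that form in the logarithms of the assets. The closest direct method we know is that of Boucekkine, Fabbri, Federico and Gozzi \cite{BFFG}. In a pollution game with controls in a discounted $L^2$ space, they eliminate the state from the payoff, maximize pointwise, and obtain a unique open-loop equilibrium. The analogous step here is to split the payoff into two integrals and exchange the order of integration in one of them. For some of the controls allowed in \cite{AGGL} this splitting gives $\infty-\infty$, so a further argument would be needed (Remark \ref{rem:fast}).

\medskip

We now describe our argument. Let $A_i(t)=\int_0^t\alpha_i(s)\,ds$. If player $i$ uses $\alpha_i$ in place of $\rho/k_i$, her utility at time $t$ changes by exactly
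\[
\ln\frac{k_i\alpha_i(t)e^{-k_iA_i(t)}}{\rho e^{-\rho t}}.
\]
The numerator is the derivative of $1-e^{-k_iA_i(t)}$, so its integral is at most one. The denominator has integral one and is proportional to the discount factor. By $\ln x\le x-1$, the total discounted change is at most zero.

The last step is classical. It is Gibbs' inequality \cite{CT}, and it is also the logarithmic case of the duality argument for optimal consumption, which combines concavity with a budget constraint \cite{KS,GK}. Our contribution is to notice that $e^{-k_iA_i}$ acts as the remaining budget in this game. With the exponent $k_i$, consumption and both environmental terms are absorbed into a single logarithm.

\medskip

The argument also gives uniqueness of the open-loop equilibrium among profiles with finite payoffs. Uniqueness for finite $N$ is left open in \cite{AGGL}. The equilibrium is again $(\rho/k_i)_i$, so the rates $\rho/(1+\theta_i)$ in \cite[Proposition 4.2]{AGGL} need a correction. Other choices of the exponent give the social optimum and the Pigouvian tax of \cite{AGGL}.

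\bigskip

\noindent Section \ref{sec:model} sets out the game and the one lemma we need, and Section \ref{sec:CL} states the main theorem. Section \ref{sec:OL} deals with open-loop equilibria, Section \ref{sec:SP} with the planner and the tax, and Section \ref{sec:end} concludes. The proofs are collected in the Appendix. The first two of them, with formula \eqref{eq:sol}, make up the whole proof of the main theorem.

\section{The model: a game among local authorities}\label{sec:model}

We recall the model of \cite{AGGL}. Let $B,W^1,\dots,W^N$ be independent standard Brownian motions on a filtered probability space satisfying the usual conditions. Player $i$ chooses the rate $\alpha_i$ at which she depletes her asset $Q_i$, which evolves according to
\begin{equation}\label{eq:state}
dQ_i(t)=Q_i(t)\big[(\gamma_i-\alpha_i(t))\,dt+\mu_i\,dW^i(t)+\nu_i\,dB(t)\big],\qquad Q_i(0)=q_0^i>0 .
\end{equation}
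Here $\gamma_i>0$ is the regeneration rate and $\mu_i,\nu_i\ge0$ are the volatilities. Her consumption is $\alpha_iQ_i$, and the global environment is measured by $\widetilde Q=(\prod_{j=1}^NQ_j)^{1/N}$. Given $\rho,\theta_i,\eta_i>0$, her payoff under the profile $\balpha=(\alpha_1,\dots,\alpha_N)$ is
\begin{equation}\label{eq:J}
J_i(\balpha)=\E\int_0^\infty e^{-\rho t}U_i(t)\,dt,\qquad
U_i=\ln\big(\alpha_iQ_i^{1+\theta_i}\widetilde Q^{\eta_i}\big),
\end{equation}
with $\ln0=-\infty$. We call a process \emph{integrable} if it is integrable for the finite measure $e^{-\rho t}dt\otimes\PP$. The proofs will show that the positive part of $U_i$ is always integrable, so that $J_i$ is well defined in $[-\infty,\infty)$.

Throughout we write
\[
k_i=1+\theta_i+\frac{\eta_i}{N},\qquad m_i=\gamma_i-\frac{\mu_i^2+\nu_i^2}{2},\qquad A_i(t)=\int_0^t\alpha_i(s)\,ds .
\]
Since $Q_i$ is one of the factors of $\widetilde Q$, we have
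\begin{equation}\label{eq:U}
U_i=\ln\alpha_i+k_i\ln Q_i+\frac{\eta_i}{N}\sum_{j\ne i}\ln Q_j .
\end{equation}

\subsection{Notions of equilibrium and a technical lemma}

\begin{definition}\label{def:adm}
A control is a nonnegative, measurable, adapted process whose paths are almost surely locally integrable on $[0,\infty)$. The admissible set $\mathbb A^i$ of player $i$ is any fixed set of controls that contains the nonnegative constants.
\end{definition}

In \cite{AGGL}, $\mathbb A^i$ consists of the locally square integrable controls adapted to the filtration of $(W^i,B)$. Definition \ref{def:adm} covers this choice. It also covers players who observe all the noises.

\begin{definition}\label{def:NE}
An admissible profile $\balpha$ is an open-loop Nash equilibrium if
\[
J_i(\balpha)\ge J_i(\beta,\alpha_{-i})\qquad\text{for all $i$ and all }\beta\in\mathbb A^i,
\]
where $(\beta,\alpha_{-i})$ is $\balpha$ with its $i$-th entry replaced by $\beta$. It is a closed-loop Nash equilibrium if, in addition, $\alpha_i(t)=G_i(t,Q_1(t),\dots,Q_N(t))$ for measurable feedback maps $G_1,\dots,G_N$.
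\end{definition}

The closed-loop notion has a second reading, in which the opponents of a deviating player keep their maps $G_j$ and evaluate them along the new state. For constant maps the two readings agree, so Theorem \ref{thm:main} below holds under both.

For any control, the product rule shows that $Q_i$ solves \eqref{eq:state} if and only if $e^{A_i}Q_i$ solves the same equation with $\alpha_i=0$. That is the equation of a geometric Brownian motion. Hence \eqref{eq:state} has a unique solution, which is positive and given by
\begin{equation}\label{eq:sol}
\ln Q_i(t)=\ln q_0^i+m_it-A_i(t)+\mu_iW^i(t)+\nu_iB(t).
\end{equation}
This is our only use of stochastic calculus. The optimization is done by the following deterministic form of Gibbs' inequality.

\begin{lemma}\label{lem:key}
Let $k>0$, let $\alpha:[0,\infty)\to[0,\infty)$ be locally integrable, and put
\[
A(t)=\int_0^t\alpha(s)\,ds,\qquad R_k[\alpha](t)=\frac{k\alpha(t)e^{-kA(t)}}{\rho e^{-\rho t}} .
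\]
Then
\[
\int_0^\infty e^{-\rho t}\big(\ln R_k[\alpha](t)\big)^+dt\le\frac1\rho
\qquad\text{and}\qquad
\int_0^\infty e^{-\rho t}\ln R_k[\alpha](t)\,dt\le0 .
\]
The second integral is zero if and only if $\alpha=\rho/k$ almost everywhere.
\end{lemma}

\section{The closed-loop equilibrium of the game}\label{sec:CL}

Fix a player $i$, and let her opponents use arbitrary constant rates $\alpha_j\ge0$. Put
\[
q=q_0^i,\qquad \widehat q=\Big(\prod_{j\ne i}q_0^j\Big)^{1/N},\qquad
\widehat g^{-i}=\frac1N\sum_{j\ne i}(m_j-\alpha_j).
\]
Her value function is $V_i=\sup_{\alpha_i\in\mathbb A^i}J_i(\alpha_i,\alpha_{-i})$. The candidate given in \cite[(13)--(14)]{AGGL} is, in our notation,
\begin{equation}\label{eq:w}
w_i(q,\widehat q)=\frac{k_i}{\rho}\ln q+\frac{\eta_i}{\rho}\ln\widehat q
+\frac1\rho\Big(\ln\frac{\rho}{k_i}-1\Big)+\frac{k_im_i+\eta_i\widehat g^{-i}}{\rho^2}.
\end{equation}
Constant opponents' rates are implicit in that formula, where $\widehat g^{-i}$ is treated as a number. Proposition \ref{prop:OL} extends it to arbitrary opponents' controls.

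The following is \cite[Theorem 3.5]{AGGL}.

\begin{thm}\label{thm:main}
In the game of Section \ref{sec:model}, let $\alpha^i_{CL}=\rho\,(1+\theta_i+\eta_i/N)^{-1}$. For every positive initial state the following hold.
\begin{enumerate}
\item[(i)] For each $i$ and all constant rates $\alpha_j\ge 0$, $j\neq i$, we have $V_i=w_i(q,\widehat q)$, and the supremum is attained at $\alpha^i_{CL}$.
\item[(ii)] The constant feedback maps $G_i\equiv\alpha^i_{CL}$, $i=1,\dots,N$, give a closed-loop Nash equilibrium.
\item[(iii)] In this equilibrium player $i$ consumes at rate $\alpha^i_{CL}Q_i(t)$, where the solution of \eqref{eq:state} is
\[
Q_i(t)=q_0^i\,e^{g_it+\mu_iW^i(t)+\nu_iB(t)},\qquad
g_i=\gamma_i-\frac{\rho}{1+\theta_i+\eta_i/N}-\frac{\mu_i^2+\nu_i^2}{2}.
\]
The expected growth rate $t^{-1}\E\ln(Q_i(t)/q_0^i)$ equals $g_i$ for all $t>0$, and $\partial g_i/\partial\eta_i>0$.
\end{enumerate}
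\end{thm}

The proof explains the form of the equilibrium. Player $i$ behaves as if she were eating a cake of unit size, of which $e^{-k_iA_i(t)}$ remains at time $t$. With logarithmic utility it is best to let the cake shrink at the discount rate, which means $k_i\alpha_i=\rho$. Global awareness raises $k_i$ only by $\eta_i/N$, because her own asset has weight $1/N$ in the global index.

\begin{remark}\label{rem:fast}
The control $\alpha_i(t)=\exp(e^{\rho t})$ is admissible in \cite{AGGL} and satisfies $e^{-\rho t}A_i(t)\to\infty$. Along its trajectory the discounted expectation of $w_i$ tends to $-\infty$, so the boundary term in a verification argument does not vanish. Moreover
\[
\int_0^\infty e^{-\rho t}\ln\alpha_i(t)\,dt=\int_0^\infty e^{-\rho t}A_i(t)\,dt=\infty ,
\]
so the first two terms of \eqref{eq:U} cannot be integrated separately. Lemma \ref{lem:key} keeps these terms together, and such controls need no special treatment.
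\end{remark}

\section{Open-loop equilibria of the game}\label{sec:OL}

We now let every player use an arbitrary admissible control. Define
\[
\overline\alpha_j=\rho^2\,\E\int_0^\infty e^{-\rho t}A_j(t)\,dt,\qquad
L_k(\alpha)=-\E\int_0^\infty e^{-\rho t}\ln R_k[\alpha](t)\,dt .
\]
Both take values in $[0,\infty]$, and $\overline\alpha_j=\alpha_j$ when $\alpha_j$ is constant. By Lemma \ref{lem:key}, $L_k(\alpha)=0$ if and only if $\alpha=\rho/k$. Here and below, controls that agree $dt\otimes\PP$-almost everywhere are identified. Let $\overline w_i\in[-\infty,\infty)$ be the expression \eqref{eq:w} with $\overline\alpha_j$ in place of $\alpha_j$ for each $j\ne i$.

\begin{proposition}\label{prop:OL}
For every admissible profile and every $i$, the positive part of $U_i$ is integrable and
\begin{equation}\label{eq:gap}
J_i(\balpha)=\overline w_i-L_{k_i}(\alpha_i).
\end{equation}
Consequently $\alpha^i_{CL}$ is a best reply to any fixed control processes of the opponents, and $(\alpha^i_{CL})_i$ is the unique open-loop Nash equilibrium in which all payoffs are finite.
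\end{proposition}

Finiteness cannot be dropped. Suppose that $N\ge2$ and that everyone uses $\alpha_j(t)=e^{\rho t}$, which is admissible in \cite{AGGL}. Then $\overline w_i=-\infty$ for every $i$, so no deviation helps and the profile is trivially an equilibrium.

\begin{remark}
For a constant rate $\alpha=x\rho/k$ with $x>0$ we have $\ln R_k[\alpha](t)=\ln x+(1-x)\rho t$, and hence
\[
L_k(\alpha)=\frac{x-1-\ln x}{\rho}.
\]
In \cite[Proposition 4.2]{AGGL} the rates $\rho/(1+\theta_i)$ are stated to form an open-loop equilibrium. With $k=k_i$ they correspond to $x=k_i/(1+\theta_i)>1$, so by \eqref{eq:gap} each player gains strictly by switching to $\alpha^i_{CL}$. The discrepancy arises because the utility displayed in \cite[Section 4]{AGGL} omits the term $\frac{\eta_i}{N}\ln Q_i$ contained in \eqref{eq:J}. For fixed $\theta_i$ and $\eta_i$, the two rates have the same limit as $N\to\infty$.
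\end{remark}

\section{The social planner and the tax on consumption}\label{sec:SP}

The planner maximizes $J_{SP}=\frac1N\sum_iJ_i$ over admissible profiles. In the game with taxes $\tau_i\ge0$, the utility $U_i$ in \eqref{eq:J} is replaced by $U_i-\tau_i\alpha_i$. Both problems reduce to Lemma \ref{lem:key}, which gives the rates found in \cite[Sections 5 and 6]{AGGL}. Write $\bar\eta=\frac1N\sum_j\eta_j$.

\begin{proposition}\label{prop:SP}
The unique maximizer of $J_{SP}$ is given by $\alpha^i_{SP}=\rho/(1+\theta_i+\bar\eta)$. In the game with taxes, $\rho/(k_i+\rho\tau_i)$ is a best reply of player $i$ to any fixed control processes of the opponents. It equals $\alpha^i_{SP}$ exactly when
\[
\tau_i=\frac{\bar\eta-\eta_i/N}{\rho}.
\]
\end{proposition}

The tax thus raises the exponent $k_i$ by $\frac1N\sum_{j\ne i}\eta_j$, which is the total weight that the other players place on the asset of player $i$.

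\section{Conclusion}\label{sec:end}

The main theorem of \cite{AGGL} follows from the explicit solution of the state equation and one pathwise use of $\ln x\le x-1$. The same inequality determines the open-loop equilibria with finite payoffs, the social optimum and the Pigouvian tax.

We make no claim of uniqueness among feedback equilibria in which opponents react to a deviation through nonconstant maps. The argument also relies on logarithmic utility and linear regeneration. Under logistic growth, for example, \eqref{eq:sol} fails and the noise no longer cancels.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:key}}
\begin{proof}
Write $R=R_k[\alpha]$. Since $A$ is locally absolutely continuous, for every $T\geq0$
\begin{equation}\label{eq:budget}
\int_0^T\rho e^{-\rho t}R(t)\,dt=\int_0^Tk\alpha(t)e^{-kA(t)}dt=1-e^{-kA(T)}\le1 .
\end{equation}
The first bound follows from $(\ln R)^+\le R$. The second follows from $\ln R\le R-1$:
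\[
\int_0^\infty e^{-\rho t}\ln R(t)\,dt\le\int_0^\infty e^{-\rho t}(R(t)-1)\,dt\le\frac1\rho-\frac1\rho=0 .
\]
If the left side is zero, then $\ln R=R-1$, and so $R=1$, almost everywhere. In that case \eqref{eq:budget} gives $kA(T)=\rho T$ for all $T$, that is, $\alpha=\rho/k$ almost everywhere. Conversely, $R_k[\rho/k]\equiv1$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
(i) Let $U_i^*$ be the utility of player $i$ when she uses $\alpha^i_{CL}=\rho/k_i$. By \eqref{eq:U} and \eqref{eq:sol},
\[
U_i^*(t)=\ln\frac{\rho}{k_i}+k_i\ln q+\eta_i\ln\widehat q+\big(k_im_i-\rho+\eta_i\widehat g^{-i}\big)t+M(t),
\]
where $M$ is a linear combination of $B,W^1,\dots,W^N$ with constant coefficients. We have $\E M(t)=0$ and $\E|M(t)|\le C\sqrt t$, so $U_i^*$ is integrable. Since $\int_0^\infty e^{-\rho t}dt=\rho^{-1}$ and $\int_0^\infty te^{-\rho t}dt=\rho^{-2}$, its integral is $J_i(\alpha^i_{CL},\alpha_{-i})=w_i(q,\widehat q)$.

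Now let her use any $\alpha_i\in\mathbb A^i$. By \eqref{eq:U} and \eqref{eq:sol}, $U_i$ depends on $\alpha_i$ only through the summand $\ln\alpha_i-k_iA_i$. Therefore
\begin{equation}\label{eq:diff}
U_i(t)-U_i^*(t)=\big(\ln\alpha_i(t)-k_iA_i(t)\big)-\Big(\ln\frac{\rho}{k_i}-\rho t\Big)=\ln R_{k_i}[\alpha_i](t).
\end{equation}
Lemma \ref{lem:key}, applied to almost every path, shows that this difference has integrable positive part and that
\[
J_i(\alpha_i,\alpha_{-i})=w_i(q,\widehat q)+\E\int_0^\infty e^{-\rho t}\ln R_{k_i}[\alpha_i](t)\,dt\le w_i(q,\widehat q).
\]

(ii) The maps $G_j$ produce the admissible constant controls $\alpha^j_{CL}$, whatever player $i$ does. By (i) with $\alpha_j=\alpha^j_{CL}$, she cannot gain by deviating.

(iii) Put $A_i(t)=\rho t/k_i$ in \eqref{eq:sol}. This gives the formula for $Q_i$ with $g_i=m_i-\rho/k_i$, and hence $\E\ln(Q_i(t)/q_0^i)=g_it$. Finally, $\partial g_i/\partial\eta_i=\rho/(Nk_i^2)>0$.
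\end{proof}

\subsection*{Proof of Proposition \ref{prop:OL}}
\begin{proof}
Let $U_i^0$ be the process $U_i^*$ of the previous proof when all opponents use the rate $0$. As in \eqref{eq:diff}, under an arbitrary profile
\[
U_i=U_i^0+\ln R_{k_i}[\alpha_i]-\frac{\eta_i}{N}\sum_{j\ne i}A_j .
\]
The first term is integrable, the second has integrable positive part, and the third is nonpositive. So $U_i$ has integrable positive part, and integrating term by term gives \eqref{eq:gap}.

The number $\overline w_i$ does not depend on $\alpha_i$, and $L_{k_i}(\alpha_i)\ge0=L_{k_i}(\alpha^i_{CL})$. Thus $\alpha^i_{CL}$ is always a best reply, and $(\alpha^i_{CL})_i$ is an open-loop equilibrium with finite payoffs. In any open-loop equilibrium with finite payoffs, $\overline w_i$ is finite by \eqref{eq:gap}, and comparison with the deviation $\alpha^i_{CL}$ gives $L_{k_i}(\alpha_i)\le0$. Hence $\alpha_i=\alpha^i_{CL}$.
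\end{proof}

\subsection*{Proof of Proposition \ref{prop:SP}}
\begin{proof}
Put $\kappa_i=1+\theta_i+\bar\eta$. By \eqref{eq:J}, $\sum_iU_i=\sum_i(\ln\alpha_i+\kappa_i\ln Q_i)$. By \eqref{eq:sol}, this sum is integrable under the constant profile $\balpha_{SP}=(\rho/\kappa_i)_i$, and passing to any other profile adds $\sum_i\ln R_{\kappa_i}[\alpha_i]$ to it. Hence
\[
J_{SP}(\balpha)=J_{SP}(\balpha_{SP})-\frac1N\sum_{i=1}^NL_{\kappa_i}(\alpha_i),
\]
and the first claim follows from Lemma \ref{lem:key}.

For the tax, Tonelli's theorem gives $\int_0^\infty e^{-\rho t}\tau_i\alpha_i\,dt=\int_0^\infty e^{-\rho t}\rho\tau_iA_i\,dt$ in $[0,\infty]$. Since $U_i$ has integrable positive part, the taxed payoff therefore equals
\[
\E\int_0^\infty e^{-\rho t}\big(U_i(t)-\rho\tau_iA_i(t)\big)\,dt .
\]
With $k=k_i+\rho\tau_i$, the expression in parentheses depends on $\alpha_i$ only through the summand $\ln\alpha_i-kA_i$. As in \eqref{eq:diff}, the taxed payoff of $\alpha_i$ is then that of $\rho/k$ minus $L_k(\alpha_i)$, so $\rho/k$ is a best reply. Solving $k_i+\rho\tau_i=\kappa_i$ gives the stated tax.
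\end{proof}

\end{document}
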